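\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ot}{\otimes}
\newcommand{\ep}{\epsilon}
\newcommand{\brk}[1]{|#1\ra\la#1|}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hmin}{H_{\min}}
\newcommand{\hdn}{H_{\min}^{\downarrow}}
\newcommand{\hfl}{H_{\mathrm{fl}}}
\newcommand{\sbal}{S_{\mathrm{bal}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Seeded randomness extraction against quantum side information reduces to flat sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
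Classical extractors need only be analyzed on flat sources, because every source of high min-entropy is a mixture of flat ones. This paper shows that, with finite-dimensional quantum side information, the decomposition is false but its consequence for extraction is true. Call a classical-quantum state flat if it is proportional to a projection and its side information is maximally mixed. If a seeded extractor on an alphabet $\cX$ has Bures-distance error $\ep$ on all flat sources of entropy $\log K$, where $K$ is an integer with $2^{12}\le K\le|\cX|/8$, then it has trace-distance error at most $60\ep$ on all sources of conditional min-entropy at least $\log K$. On the other hand, there are $n$-bit sources of conditional min-entropy $n-\log(n+1)$ for which any flat source simulating them to a small constant error has only a small fraction of this entropy. A memoryless source can be simulated with vanishing error by flat sources at its entropy rate if and only if it commutes with its marginal. Finally, Watanabe's collision entropy with optimal side information is determined up to a shift of the smoothing parameter and a dimension-free term, which gives its second-order asymptotics.
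\end{abstract}

\begin{IEEEkeywords}
Randomness extraction; Flat sources; Spoiling knowledge; Quantum collision entropy
\end{IEEEkeywords}

\section{Introduction}
Let $X$ be a classical system with alphabet $\cX$, correlated with a quantum system $B$ held by an adversary. A seeded extractor picks a function $G$ at random from a fixed family and outputs the key $S=G(X)$. The key should be almost uniform given $B$ and $G$ whenever the conditional min-entropy $\hmin(X|B)$ is large. A security proof therefore has to cover every state that meets the entropy bound, in every dimension.

In the classical theory, most of these states can be ignored. Chor and Goldreich~\cite{cg88} observed that a distribution of min-entropy at least $\log K$, with $K$ an integer, is a mixture of \emph{flat} sources, which are the uniform distributions on $K$-element sets. Telling the adversary which set was chosen is an instance of \emph{spoiling knowledge}~\cite{bbcm95,ca97}: side information added in the analysis in order to regularize the source. This reduction turns extraction into a problem about subsets, and the combinatorial theory of extractors starts from it.

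Against quantum side information, a classical extractor can fail~\cite{gkkrw08}, and security has largely been proved construction by construction~\cite{re05,dpvr12}. For two-universal hashing the analysis is by now very precise~\cite{th13,sgc24,rt26,rc26}. For general extractors, security has been expressed by a completely bounded norm~\cite{bfs17} and related to matrix samplers~\cite{cw26}. Ben-Aroya and Ta-Shma~\cite{bt12} considered sources in which $X$ alone is flat and the side information is unrestricted, and noted that these suffice for the bounded-storage model. To our knowledge, no reduction to sources that are flat \emph{conditionally} on quantum side information has been given.

Quantum spoiling knowledge was studied by Watanabe~\cite{wa17}. He optimized a conditional collision entropy over extensions of the side information, and estimated the resulting quantity $\bar R_\ep$ from the spectra of two states, the joint state and the marginal of the side information. This suggests calling a source flat when both spectra are flat. Such a source is a family of projections with
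\[
\sum_{x\in\cX}P_x=K\id ,
\]
which is a noncommutative $K$-element subset of $\cX$. Its conditional min-entropy and conditional von Neumann entropy both equal $\log K$. Two questions follow: whether spoiling knowledge can make a source flat, and whether flat sources suffice for extraction.

This paper answers the first question in the negative and the second in the affirmative. Its results are the following.

(i) Let $K$ be an integer with $2^{12}\le K\le|\cX|/8$. Any seeded extractor with Bures-distance error $\ep$ on flat sources of entropy $\log K$ has trace-distance error at most $60\ep$ on all sources of conditional min-entropy at least $\log K$ (Theorem~\ref{main}). No entropy is lost, and the constant is independent of the source, seed and key lengths and of the dimension of the side information. If the hypothesis is given in trace distance, the conclusion holds with error $O(\sqrt\ep)$.

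(ii) This reduction cannot come from a decomposition of sources. For $0<\ep\le1/9$, there is an $n$-bit source of conditional min-entropy at least $n-\log(n+1)$ such that every flat source simulating it within $\ep$ has entropy at most $nh(\frac32\sqrt\ep)$, where $h$ is the binary entropy (Theorem~\ref{oneshot}). For memoryless sources and vanishing error, the best entropy rate of a flat simulator is given by a single-copy variational formula. It is strictly below the conditional von Neumann entropy for every source that does not commute with its marginal. For binary $X$ it equals the Belavkin--Staszewski conditional entropy (Theorem~\ref{rate}).

(iii) For the collision entropy, it is enough to flatten the joint state alone. Up to a shift $\eta$ of $\ep$ and a dimension-free term $O(\log(1/\eta))$, the entropy $\bar R_\ep$ of any bipartite state is the $\ep$-quantile of a difference of two unconditional surprisals (Theorem~\ref{coll}). For memoryless states of nonzero information variance, this gives the second-order term, both for fixed $\ep$ and for subexponentially vanishing $\ep$ (Corollary~\ref{second}). An upper bound on $\bar R_\ep$ and its behavior in these two regimes were left open in~\cite{wa17}.

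\section{Preliminaries}
All Hilbert spaces are finite-dimensional, $\log$ has base $2$, and $\pi_A$ is the maximally mixed state of a system $A$. Identity operators in tensor products are often omitted. For Hermitian $A$ and $A'$, the spectral projection of $A-A'$ for $(0,\infty)$ is written $\{A>A'\}$, and similarly for the other inequalities. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$.

The trace distance and the Bures distance between states are
\[
d_1(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad
b(\rho,\sigma)=\Big(2-2\,\tr\sqrt{\sigma^{1/2}\rho\sigma^{1/2}}\Big)^{1/2}.
\]
We use the following standard facts (see e.g.~\cite{wat18}). The function $b^2$ is jointly convex. It is the maximum over measurements of $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, where $p$ and $q$ are the outcome distributions. With $D$ the relative entropy,
\begin{equation}\label{dist}
d_1\le b,\qquad b^2\le 2d_1,\qquad b^2\le(\ln2)D .
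\end{equation}

A \emph{source} is a state $\rho_{XB}=\sum_{x\in\cX}\brk{x}\ot\rho_x$, where the operators $\rho_x\ge0$ include the probabilities. On the support of $\rho_B$ we put
\begin{equation}\label{ex}
E_x=\rho_B^{-1/2}\rho_x\rho_B^{-1/2},\qquad\text{so that}\quad \sum_xE_x=\id .
\end{equation}
The inequality $\hmin(X|B)_\rho\ge k$ means that $\rho_{XB}\le2^{-k}\id_X\ot\sigma_B$ for some state $\sigma_B$. The inequality $\hdn(X|B)_\rho\ge k$ means that this holds with $\sigma_B=\rho_B$, or equivalently that $E_x\le2^{-k}\id$ for all $x$. The conditional von Neumann entropy is $S(X|B)_\rho$. The Belavkin--Staszewski conditional entropy is
\[
\hat S(X|B)_\rho=-\sum_x\tr[\rho_BE_x\log E_x],
\]
which is minus the relative entropy of~\cite{bs82} between $\rho_{XB}$ and $\id_X\ot\rho_B$. It does not decrease under channels on $B$. Moreover $\hat S\le S$, with equality if and only if every $\rho_x$ commutes with $\rho_B$~\cite{hm17}.

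A \emph{seeded extractor} is a finite family $\mathcal G$ of functions from $\cX$ to a finite set $\mathcal S$. It defines the channel $\cP$ from $X$ to $Z=SG$ which sends $x$ to $(g(x),g)$ with $g$ uniform on $\mathcal G$. Its errors on a source $\rho$ are
\[
e_1(\rho)=d_1\big(\cP(\rho),\pi_Z\ot\rho_B\big),\qquad
e_b(\rho)=b\big(\cP(\rho),\pi_Z\ot\rho_B\big).
\]

Finally, we need a theorem of Kyng, Luh and Song~\cite[Corollary~1.6]{kls20}, which strengthens the solution of the Kadison--Singer problem~\cite{mss15}. For any finite family of unit vectors $|v_i\ra$, there are signs $\xi_i\in\{\pm1\}$ such that
\begin{equation}\label{kls}
\Big\|\sum_i\xi_i\brk{v_i}\Big\|\le4\Big\|\sum_i\brk{v_i}\Big\|^{1/2}.
\end{equation}

\section{Reduction to flat sources}
We begin with the two classes of sources through which the reduction passes.

\begin{definition}
A source $\rho_{XB}$ is \emph{balanced} if $\rho_B=\pi_B$. It is \emph{flat of entropy $\log K$} if $\rho_x=P_x/(Kd)$, where $d$ is the dimension of $B$ and the $P_x$ are projections, possibly zero, with $\sum_xP_x=K\id$.
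\end{definition}

Balanced sources are exactly those obtained by measuring one half of a maximally entangled state whose other half is $B$. We first show that a balanced source, mixed with a little noise, is a convex combination of flat ones. This takes two steps: rounding operators to projections, and then correcting their sum.

\begin{proposition}\label{round}
Let $(Y_x)$ be a finite family of operators with $0\le Y_x\le\id$ and $\sum_xY_x\le K\id$. Then $(Y_x)$ is a convex combination of families of projections $(P_x)$, each of which satisfies
\[
\Big\|\sum_xP_x-\sum_xY_x\Big\|\le10\sqrt K+25 .
\]
\end{proposition}
\begin{proof}
Fix spectral decompositions $Y_x=\sum_iy_{xi}\brk{v_{xi}}$, and put $\Sigma(u)=\sum_{x,i}u_{xi}\brk{v_{xi}}$ for a real array $u$. An array with entries in $\{0,1\}$ defines a family of projections, so it suffices to decompose the array $y$.

Suppose that the entries of $u$ are multiples of $2^{-j}$ in $[0,1]$, where $j\ge1$, and that $\|\Sigma(u)\|\le a^2$. The projections $\brk{v_{xi}}$ for which $u_{xi}$ is an odd multiple of $2^{-j}$ have sum at most $2^j\Sigma(u)$. Choose signs $\xi_{xi}$ for these indices by (\ref{kls}), and put $\xi_{xi}=0$ for the others. Then $u$ is the average of $u^{\pm}=u\pm2^{-j}\xi$, whose entries are multiples of $2^{-(j-1)}$ in $[0,1]$. With $a'=a+2\cdot2^{-j/2}$,
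\[
\|\Sigma(u^{\pm})-\Sigma(u)\|\le4\cdot2^{-j/2}a\le a'^2-a^2 .
\]
In particular $\|\Sigma(u^\pm)\|\le a'^2$, and the step can be repeated until all entries are $0$ or $1$. The bounds telescope, and $\sum_{j\ge1}2\cdot2^{-j/2}<4.9$. Starting from $a=\sqrt K$, the total change of $\Sigma$ is therefore at most $(\sqrt K+4.9)^2-K$.

Apply this to $y$ rounded down to multiples of $2^{-j}$. For all large $j$, the rounded array lies in the convex hull of the $\{0,1\}$-arrays $u$ with $\|\Sigma(u)-\Sigma(y)\|\le10\sqrt K+25$. This hull is closed, and so it contains $y$.
\end{proof}

The next statement is an elementary result of the type studied by Fillmore~\cite{fi69}.

\begin{proposition}\label{sum}
Let $M\ge4$ be an integer. If $2\id\le A\le(M-2)\id$ and $\tr A$ is an integer, then $A$ is a sum of $M$ projections.
\end{proposition}
\begin{proof}
Write $A=\sum_{j=1}^da_j\brk{j}$. Let $n_j$ and $c_j$ be the integer and fractional parts of $a_1+\dots+a_j$, so that $n_0=c_0=c_d=0$. Then
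\[
A=\sum_{j=1}^d(n_j-n_{j-1}-2)\brk{j}+(\id+D_{\rm odd})+(\id+D_{\rm even}),
\]
where $D_{\rm odd}$ and $D_{\rm even}$ are the sums of $c_j(\brk{j}-\brk{j+1})$ over the odd and the even $j$ in $\{1,\dots,d-1\}$. The first term has integer eigenvalues in $[0,M-4]$, and so it is a sum of $M-4$ projections. Each of the other two terms is a direct sum of one-dimensional blocks equal to $1$ and of blocks $\mathrm{diag}(1+c,1-c)$. The latter block is the sum of the projections onto the two vectors $\big(\sqrt{(1+c)/2},\pm\sqrt{(1-c)/2}\big)$. Hence each of these two terms is a sum of two projections.
\end{proof}

\begin{proposition}\label{decomp}
Let $K\ge2^{12}$ be an integer, and $\tau_{XB}$ be a balanced source with $\hdn(X|B)_\tau\ge\log K+2$. Then, for $0\le\theta\le1-21/\sqrt K$, the source
\[
\theta\,\tau_{XB}+(1-\theta)\,\pi_X\ot\pi_B
\]
is a convex combination of flat sources on $XB$ of entropy $\log K$.
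\end{proposition}
\begin{proof}
The operators (\ref{ex}) of $\tau$ satisfy $E_x\le\id/(4K)$, and so $N=|\cX|\ge4K$. Put
\[
m=\lceil20\sqrt K+54\rceil,\qquad\kappa=K-m,\qquad L=\frac{\kappa N}{N-2m}.
\]
Then $m\le21\sqrt K<K/2$ and $L\le K$. We construct a random flat source and compute its mean.

Choose a uniformly random set $T\subset\cX$ of size $2m$. Since $\sum_{x\in T}LE_x\le(m/2)\id$, the spectrum of $\sum_{x\notin T}LE_x$ lies in $[L-m/2,L]$. The number $\kappa=L-2mL/N$ lies in the same interval. Given $T$, Proposition~\ref{round} provides random projections $(P_x)_{x\notin T}$ with means $LE_x$ such that
\[
\Big\|\sum_{x\notin T}P_x-\kappa\id\Big\|\le\frac m2+10\sqrt K+25\le m-2 .
\]
Thus $A=K\id-\sum_{x\notin T}P_x$ satisfies $2\id\le A\le(2m-2)\id$, and its trace is an integer. By Proposition~\ref{sum} it is a sum of $2m$ projections. Assign these to the elements of $T$ by a uniformly random bijection. In every outcome, $\sum_{x\in\cX}P_x=K\id$.

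Given $T$, the mean of $P_x$ for $x\in T$ is $(K\id-L\sum_{x'\notin T}E_{x'})/(2m)$. Given only $x\in T$, each $x'\ne x$ lies outside $T$ with probability $(N-2m)/(N-1)$. Hence
\[
\mathbb E[P_x]=\kappa E_x+\frac KN\id-\frac{\kappa}{N-1}(\id-E_x)
=K\Big(\theta_0E_x+\frac{1-\theta_0}{N}\id\Big),
\]
where $\theta_0=\kappa N/(K(N-1))\ge1-21/\sqrt K$. This gives the decomposition for $\theta=\theta_0$. For $\theta=0$, take $P_x=\id$ on a uniformly random $K$-element set and $P_x=0$ elsewhere. The intermediate values follow by convexity.
\end{proof}

It remains to pass from balanced sources to general ones. Section~\ref{sim} shows that no decomposition can do this, so we compare errors instead. The comparison uses the spectral projections of the marginal, as in the rounding of nonlocal strategies to maximally entangled ones~\cite{vi22}. It combines them with leading principal minors, which also appear in Keyl's rate function~\cite{ke06}.

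\begin{proposition}\label{det}
Let $\sigma$ and $V$ be positive definite operators such that $\sigma$ and $\sigma^{1/2}V\sigma^{1/2}$ are states. Let $V_t$ be the compression of $V$ to the range of $\{\sigma>t\}$, and let $f(v)=v-1-\ln v$. Then
\[
b\big(\sigma^{1/2}V\sigma^{1/2},\sigma\big)^2\le\int_0^\infty\tr f(V_t)\,dt .
\]
\end{proposition}
\begin{proof}
Choose a basis in which $\sigma=\mathrm{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d$. Let $V=R^\dag R$ be the Cholesky factorization, with $R$ upper triangular and $R_{ii}>0$. Then
\[
\tr\sqrt{\sigma V\sigma}=\|R\sigma\|_1\ge\sum_is_iR_{ii}\ge\sum_is_i(1+\ln R_{ii}).
\]
Since $\sum_is_iV_{ii}=\sum_is_i=1$, the squared Bures distance is at most
\[
\sum_is_i\big(V_{ii}-1-\ln R_{ii}^2\big)=\int_0^\infty\sum_{i:s_i>t}\big(V_{ii}-1-\ln R_{ii}^2\big)\,dt .
\]
Each $V_t$ is a leading principal submatrix of $V$, and so $\det V_t=\prod_{i:s_i>t}R_{ii}^2$. The integrand is therefore $\tr f(V_t)$.
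\end{proof}

The main result can now be proved.

\begin{theorem}\label{main}
Let $K\ge2^{12}$ be an integer. Suppose that a seeded extractor on $\cX$ satisfies $e_b(\omega)\le\ep$ for every flat source $\omega$ of entropy $\log K$. Then the following hold for every source $\rho_{XB}$.

(a) If $\hdn(X|B)_\rho\ge\log K+2$, then $e_b(\rho)\le10\ep$.

(b) If $\hmin(X|B)_\rho\ge\log K$ and $|\cX|\ge8K$, then $e_1(\rho)\le60\ep$.
\end{theorem}
\begin{proof}
Let $\rho$ be as in (a), and restrict $B$ to the support of $\rho_B$. With $|Z|$ the dimension of $Z$, define
\[
\sigma=\pi_Z\ot\rho_B,\qquad W=|Z|\sum_x\cP(\brk{x})\ot E_x,\qquad w=|Z|\,\cP(\pi_X),\qquad V=\frac{W+\id}{2},
\]
so that $\cP(\rho)=\sigma^{1/2}W\sigma^{1/2}$.

Let $\Pi$ be any projection on $B$ of rank $r\ge1$. Write $W_\Pi$ and $V_\Pi$ for the compressions to the range of $\id_Z\ot\Pi$, and let $|A|_2=\|A\|_2/\sqrt{r|Z|}$ for operators on this range. The operators $\Pi E_x\Pi/r$ form a balanced source on the range of $\Pi$. It meets the hypothesis of Proposition~\ref{decomp}, because $\Pi E_x\Pi\le\Pi/(4K)$. We apply that proposition with $\theta=1/2$ and with $\theta=0$. In both cases the convexity of $b^2$ shows that the error $e_b$ is at most $\ep$. Since the ideal output is maximally mixed, these two bounds read
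\begin{equation}\label{two}
\Big|\sqrt{(W_\Pi+w)/2}-\id\Big|_2\le\ep,\qquad\big|\sqrt w-\id\big|_2\le\ep .
\end{equation}
The system $Z$ is classical, so $w$ commutes with $W_\Pi$. For numbers $a,c\ge0$ we have $|\sqrt{a+c}-\sqrt{a+1}|\le|\sqrt c-1|$. Hence (\ref{two}) and the triangle inequality give
\begin{equation}\label{comp}
\big|\sqrt{V_\Pi}-\id\big|_2\le(1+2^{-1/2})\ep .
\end{equation}

For $u>0$ we have $2(u-1-\ln u)\le(u-1)^2/\min\{u,1\}$. Therefore, for $u^2\ge1/2$,
\[
f(u^2)=(u-1)^2+2(u-1-\ln u)\le(1+\sqrt2)(u-1)^2 .
\]
Since $V_\Pi\ge\id/2$ and $(1+\sqrt2)(1+2^{-1/2})^2<(8/3)^2$, it follows from (\ref{comp}) that
\[
\tr f(V_\Pi)\le(8\ep/3)^2\,\tr[\id_Z\ot\Pi].
\]
Every projection $\{\sigma>t\}$ has the form $\id_Z\ot\Pi$, and $\int_0^\infty\tr\{\sigma>t\}\,dt=1$. Proposition~\ref{det} now yields
\begin{equation}\label{half}
b\Big(\frac{\cP(\rho)+\sigma}{2},\sigma\Big)\le\frac83\ep .
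\end{equation}
For numbers $p,q\ge0$, not both zero,
\[
\Big|\sqrt{\tfrac{p+q}2}-\sqrt q\Big|
=\frac{|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)}{\sqrt{2(p+q)}+2\sqrt q}
\ge\frac{|\sqrt p-\sqrt q|}{2+\sqrt2}.
\]
Apply this to the outcome distributions of a measurement attaining $b(\cP(\rho),\sigma)$. Together with (\ref{half}), it gives $e_b(\rho)\le(2+\sqrt2)\frac83\ep\le10\ep$, which is (a). From (\ref{half}) and (\ref{dist}) we also obtain
\begin{equation}\label{lin}
e_1(\rho)\le\tfrac{16}{3}\ep\qquad\text{whenever }\hdn(X|B)_\rho\ge\log K+2 .
\end{equation}

Next, let $\rho$ be as in (b), so that $\rho\le K^{-1}\id_X\ot\nu_B$ for a state $\nu_B$. Put $\rho'=\frac19\rho+\frac89\pi_X\ot\nu_B$. Then $\rho'_B\ge\frac89\nu_B$, and so
\[
\rho'\le\Big(\frac1{8K}+\frac1{|\cX|}\Big)\id_X\ot\rho'_B\le\frac{1}{4K}\id_X\ot\rho'_B .
\]
Thus (\ref{lin}) applies to $\rho'$. The distribution $\pi_X$ is a mixture of uniform distributions on $K$-element sets, whence $e_1(\pi_X\ot\nu_B)\le\ep$. Since $\rho\mapsto\cP(\rho)-\pi_Z\ot\rho_B$ is linear,
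\[
e_1(\rho)\le9e_1(\rho')+8e_1(\pi_X\ot\nu_B)\le56\ep ,
\]
which proves (b).
\end{proof}

By (\ref{dist}), an error $\delta$ on flat sources in trace distance gives $e_1(\rho)\le60\sqrt{2\delta}$ in (b). An error $\delta$ in relative entropy, which is the criterion of~\cite{wa17}, gives $e_1(\rho)\le60\sqrt{\delta\ln2}$. The latter is the order that Pinsker's inequality would give if the bound $\delta$ were known for all sources. Also, the proof never enlarges $B$. For adversaries of dimension at most $d$, the hypothesis is needed only for flat sources of dimension at most $d$.

The passage from balanced to general states has a fully quantum version. Let $\cP$ be any channel from $A$ to $Z$. Suppose that $e_b(\tau)\le\ep$ for all states $\tau_{AB}$, in all dimensions of $B$, with $\tau_B=\pi_B$ and $\tau_{AB}\le2^{-k}\id_A\ot\tau_B$. For $\rho_{AB}\le2^{-k}\id_A\ot\rho_B$, put $W=\sigma^{-1/2}\cP(\rho)\sigma^{-1/2}$. The hypothesis gives $|\sqrt{W_\Pi}-\id|_2\le\ep$ directly, and hence (\ref{comp}) with right-hand side $2^{-1/2}\ep$. The rest of the proof of (a) then gives $e_b(\rho)\le4\ep$.

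\section{Simulation by flat sources}\label{sim}
We turn to the question of whether additional side information can make a source flat. Since the answer is negative, we allow both approximation and arbitrary quantum side information.

\begin{definition}
A source $\tau_{XB'}$ \emph{$\ep$-simulates} a source $\rho_{XB}$ if $d_1(\cF(\tau),\rho)\le\ep$ for some channel $\cF$ from $B'$ to $B$. For $\ep>0$, let $\hfl^\ep(X|B)_\rho$ be the supremum of the entropies of the flat sources that $\ep$-simulate $\rho$. Moreover, let
\[
\sbal(X|B)_\rho=\lim_{\ep\searrow0}\ \sup\big\{S(X|B')_\tau\ \big|\ \tau\text{ is balanced and $\ep$-simulates }\rho\big\}.
\]
\end{definition}

The next proposition shows that this notion covers convex decompositions, including those into sources supported on different subspaces of $B$.

\begin{proposition}\label{mix}
Let $\rho=\sum_j\lambda_j\cF_j(\tau^j)$ be a finite mixture, where $\tau^j$ is a balanced source on $XB_j$ and $\cF_j$ is a channel from $B_j$ to $B$. For every $\ep>0$, there is a balanced source $\tau$ which $\ep$-simulates $\rho$ and satisfies $S(X|B')_\tau\ge\sum_j\lambda_jS(X|B_j)_{\tau^j}-\ep$. If all $\tau^j$ are flat of entropy $\log K$, then so is $\tau$.
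\end{proposition}
\begin{proof}
Let $B'$ be the direct sum of $m_j$ copies of $B_j$ for each $j$. Let $\tau$ be the balanced source whose operators (\ref{ex}) are the corresponding direct sums. The summands of type $j$ have total weight proportional to $m_j\dim B_j$, and these weights can be made arbitrarily close to the $\lambda_j$. The simulating channel measures the summand and applies $\cF_j$.
\end{proof}

Taking the $\tau^j$ to be point masses with trivial side information shows that $\hfl^\ep\ge0$ and $\sbal\ge0$. For classical $B$, the proposition and the decomposition of~\cite{cg88} give $\hfl^\ep\ge\log\lfloor2^{\hdn}\rfloor$ for every $\ep>0$. For quantum $B$, almost all of the entropy can be lost.

\begin{theorem}\label{oneshot}
Let $n\ge1$ and $0<\ep\le1/9$. There is a source $\rho_{XB}$ with $\cX=\{\pm1\}^n$, $\dim B=n+1$ and $\hdn(X|B)_\rho=n-\log(n+1)$, such that every balanced source $\tau$ which $\ep$-simulates $\rho$ satisfies
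\[
S(X|B')_\tau\le n\,h\big(\tfrac32\sqrt\ep\big).
\]
In particular, the same bound holds for $\hfl^\ep(X|B)_\rho$.
\end{theorem}
\begin{proof}
Put $\eta=\sqrt\ep$ and $\rho_x=2^{-n}\brk{\psi_x}$, where
\[
|\psi_x\ra=\sqrt{1-\eta}\,|0\ra+\sqrt{\eta/n}\sum_{i=1}^nx_i|i\ra .
\]
Then $\rho_B=\mathrm{diag}(1-\eta,\eta/n,\dots,\eta/n)$ and $\|E_x\|=(n+1)2^{-n}$, which gives the stated min-entropy.

Suppose that $\tau$ is balanced and $d_1(\cF(\tau),\rho)\le\ep$. Let $\tau_{i,\pm}=\sum_{x:x_i=\pm1}\tau_x$. These two operators have sum $\pi_{B'}$, and so they commute. Let $\mu_i$ be their entrywise minimum in a common eigenbasis. Then $0\le\mu_i\le\pi_{B'}/2$, and measuring this basis guesses $X_i$ with error probability $\tr\mu_i$.

Let $a=\sqrt{\eta/(n(1-\eta))}$ and $|u_{i,\pm}\ra=|i\ra\mp a|0\ra$. The vectors $|u_{i,x_i}\ra$ are orthogonal to $|\psi_x\ra$, and their Gram matrix has norm $1+na^2=1/(1-\eta)$. Hence the positive operator
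\[
T=\sum_x\brk{x}\ot\sum_i\brk{u_{i,x_i}}
\]
has norm $1/(1-\eta)$ and satisfies $\tr[T\rho]=0$. Using $\tau_{i,\pm}\ge\mu_i$ and $\sum_\pm\brk{u_{i,\pm}}\ge2a^2\brk{0}$, we obtain
\[
\frac{\ep}{1-\eta}\ge\tr[T\cF(\tau)]=\sum_{i,\pm}\la u_{i,\pm}|\cF(\tau_{i,\pm})|u_{i,\pm}\ra\ge2a^2\sum_i\la0|\cF(\mu_i)|0\ra .
\]
On the complement of $|0\ra$,
\[
\tr\big[(\id-\brk{0})\cF(\mu_i)\big]\le\tfrac12\tr\big[(\id-\brk{0})\cF(\pi_{B'})\big]\le\tfrac12(\eta+\ep).
\]
Adding the two estimates gives
\[
\frac1n\sum_i\tr\mu_i\le\frac{\ep}{2\eta}+\frac{\eta+\ep}{2}\le\frac32\sqrt\ep\le\frac12 .
\]
By strong subadditivity, data processing and Fano's inequality, $S(X|B')\le\sum_iS(X_i|B')\le\sum_ih(\tr\mu_i)$. The claim follows because $h$ is concave and increasing on $[0,1/2]$.
\end{proof}

A loss linear in $n$ is not special to this example. It occurs for every noncommuting memoryless source.

\begin{theorem}\label{rate}
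For every source $\rho_{XB}$,
\begin{equation}\label{lim}
\lim_{\ep\searrow0}\liminf_{n\to\infty}\frac1n\hfl^\ep(X^n|B^n)_{\rho^{\ot n}}
=\lim_{\ep\searrow0}\limsup_{n\to\infty}\frac1n\hfl^\ep(X^n|B^n)_{\rho^{\ot n}}
=\sbal(X|B)_\rho .
\end{equation}
Moreover $\sbal(X|B)_\rho\le\hat S(X|B)_\rho$, with equality if the operators $E_x$ commute with each other, and in particular if $|\cX|=2$. Finally, $\sbal(X|B)_\rho=S(X|B)_\rho$ if and only if every $\rho_x$ commutes with $\rho_B$.
\end{theorem}
\begin{proof}
Suppose that a flat source $\tau_{X^nB'}$ $\ep$-simulates $\rho^{\ot n}$. Its entropy is $S(X^n|B')_\tau\le\sum_iS(X_i|B')_\tau$. Each marginal $\tau_{X_iB'}$ is balanced and $\ep$-simulates $\rho$. Hence both limits in (\ref{lim}) are at most $\sbal$.

For the reverse inequality we may assume $\sbal>0$. Fix $0<R<R'<\sbal$. For each $n$, choose a balanced source $\tau$ with $S(X|B')_\tau\ge R'$ which $n^{-2}$-simulates $\rho$. Then $\tau^{\ot n}$ simulates $\rho^{\ot n}$ within $1/n$. Let $F_x$ be the operators (\ref{ex}) of $\tau$, and let $d=\dim B'$, which may depend on $n$. Pick a symbol $x$ and an eigenvalue $y$ of $F_x$, counted with multiplicity, with probability $y/d$. The variable $-\log y$ is nonnegative, has mean $S(X|B')_\tau$, and exceeds $z$ with probability at most $|\cX|2^{-z}$. Its variance is therefore bounded in terms of $|\cX|$ alone.

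Let $F'_{x^n}$ be obtained from $F_{x_1}\ot\dots\ot F_{x_n}$ by replacing the eigenvalues above $2^{-nR}$ by zero. By Chebyshev's inequality, this removes weight $O(1/n)$ from $\tau^{\ot n}$. The operators
\[
F'_{x^n}+|\cX|^{-n}\Big(\id-\sum_{\tilde x^n}F'_{\tilde x^n}\Big)
\]
sum to $\id$, and have norm at most $2^{1-nR}$ because $R<\log|\cX|$. They define a balanced source within $O(1/n)$ of $\tau^{\ot n}$. For large $n$, apply Propositions~\ref{decomp} and~\ref{mix} to it with $K=\lfloor2^{nR-3}\rfloor$ and $\theta=1-21/\sqrt K$. This gives a flat source of entropy $\log K$ which simulates $\rho^{\ot n}$ within $O(1/n)$. Letting $R$ approach $\sbal$ proves (\ref{lim}).

Next we compare $\sbal$ with $\hat S$. We may assume $\rho_B>0$, since a simulating channel can be followed by a channel into the support of $\rho_B$ which fixes $\rho$. Then $\hat S$ is continuous at $\rho$. For balanced $\tau$ and any channel $\cF$,
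\[
S(X|B')_\tau=\hat S(X|B')_\tau\le\hat S(X|B)_{\cF(\tau)},
\]
and so $\sbal\le\hat S$.

If the $E_x$ commute, we use Matsumoto's reverse test~\cite{ma13}. Write $E_x=\sum_yp(x|y)\brk{y}$, so that
\[
\rho_x=\sum_yp(x|y)\,\rho_B^{1/2}\brk{y}\rho_B^{1/2}.
\]
This expresses $\rho$ as a mixture of the distributions $p(\cdot|y)$, each followed by a state preparation, with weights $\la y|\rho_B|y\ra$. These distributions are balanced sources with trivial side information, and their average entropy is $\hat S$. Proposition~\ref{mix} gives $\sbal\ge\hat S$.

If some $\rho_x$ does not commute with $\rho_B$, then $\sbal\le\hat S<S$. Otherwise the eigenspaces of $\rho_B$ split $\rho$ into a direct sum of balanced sources whose average conditional entropy is $S(X|B)_\rho$. Proposition~\ref{mix} then gives $\sbal=S$.
\end{proof}

For example, encode a uniform bit into two distinct pure states. Then $E_0$ and $E_1$ are projections, and so the rate (\ref{lim}) is zero. Yet $S(X|B)$ tends to $1$ as the two states approach each other. The source in Theorem~\ref{oneshot} has $\hat S=n-\log(n+1)$, so the inequality $\sbal\le\hat S$ can also be strict.

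\section{Optimal spoiling knowledge}
The obstruction in Section~\ref{sim} comes from the marginal. The joint state alone can always be split into flat layers, a device used in quantum communication~\cite{ajmsy16,kl26}. We show that revealing the layer is nearly optimal for the collision entropy of~\cite{wa17}. In this section $A$ may be quantum.

\begin{definition}
Let $\rho_{AB}$ be a state and $0\le\ep<1$. Following~\cite{wa17}, put $\Lambda_B=\tr_A[\rho_{AB}^2]$ and
\[
R_\ep(A|B)_\rho=\sup\big\{\lambda\ \big|\ \tr[\rho_B\{\Lambda_B>2^{-\lambda}\rho_B^2\}]\le\ep\big\},
\]
and let $\bar R_\ep(A|B)_\rho$ be the supremum of $R_\ep(A|BC)_\rho$ over all extensions $\rho_{ABC}$. Moreover, take spectral decompositions $\rho_{AB}=\sum_ir_i\brk{e_i}$ and $\rho_B=\sum_js_j\brk{f_j}$ with $r_i,s_j>0$. Draw $(i,j)$ with probability $r_i\la e_i|(\id_A\ot\brk{f_j})|e_i\ra$, and put
\[
J=\log\frac1{r_i}-\log\frac1{s_j},\qquad J_\ep=\max\{z\mid\Pr[J<z]\le\ep\}.
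\]
\end{definition}

The law of $(i,j)$ is that of Nussbaum and Szko{\l}a~\cite{ns09}. The mean of $J$ is $S(A|B)_\rho$, and its variance $V(A|B)_\rho$ is the conditional information variance. The quantiles of $J$ govern second-order hypothesis testing~\cite{th13,li14}, and the test in the proof below adapts the truncated eigenvectors of Li~\cite{li14}.

\begin{theorem}\label{coll}
Let $\rho_{AB}$ be a state, and let $0<\eta\le\ep$ with $\ep+\eta<1$. Then
\[
J_{\ep-\eta}-\log\frac1\eta\ \le\ \bar R_\ep(A|B)_\rho\ \le\ J_{\ep+\eta}+\log\frac{108}{\eta^3}.
\]
The lower bound is achieved by one classical extension, which is independent of $\ep$ and $\eta$.
\end{theorem}
\begin{proof}
Let $t_1>\dots>t_q$ be the distinct positive eigenvalues of $\rho_{AB}$, let $t_{q+1}=0$, and define
\[
\rho_{ABC}=\sum_{c=1}^q(t_c-t_{c+1})\{\rho_{AB}\ge t_c\}\ot\brk{c}.
\]
Put $N_t=\tr_A\{\rho_{AB}>t\}$ and let $L>0$. The block $c$ of $\Lambda_{BC}-L^{-1}\rho_{BC}^2$ is a positive multiple of $N_t-N_t^2/L$, where $t_{c+1}\le t<t_c$. Therefore
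\begin{equation}\label{bad}
\tr\big[\rho_{BC}\{\Lambda_{BC}>L^{-1}\rho_{BC}^2\}\big]=\int_0^\infty\tr\big[N_t\{N_t<L\}\big]\,dt .
\end{equation}
The operator $N_t\{N_t<L\}$ is bounded both by $L\id$ and by $N_t$. For any $M>0$, the integrand is thus at most
\[
L\,\tr\{\rho_B>Mt\}+\tr\big[N_t\{\rho_B\le Mt\}\big].
\]
The first term integrates to $L/M$. In the second, a pair $(i,j)$ contributes only for $s_j/M\le t<r_i$, and so its integral is at most $\Pr[J<\log M]$. With $\log M=J_{\ep-\eta}$ and $L=\eta M$, the quantity (\ref{bad}) is at most $\ep$. This proves the lower bound.

For the upper bound, we first construct a test on $AB$. Let $M,\delta>0$, and put $Q_l=\{\rho_B<2^{-l}M\}$ for integers $l\ge0$. When $2^{-l-1}<r_i\le2^{-l}$, let $|\xi_i\ra=Q_l|e_i\ra$ and $a_i=\la\xi_i|\xi_i\ra$. Then $\sum_ir_ia_i\ge\Pr[J<\log M]$. The operator $\Xi=\sum_i\brk{\xi_i}$ is at most $\sum_l2^{l+1}Q_l\rho_{AB}Q_l$. Summing a geometric series on each eigenspace of $\rho_B$ gives
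\[
\tr_A\Xi\le\sum_l2^{l+1}\rho_BQ_l\le4M\id .
\]
Let $T=\Xi(\Xi+\delta\id)^{-1}$. By operator monotonicity, $T\ge\brk{\xi_i}/(a_i+\delta)$, and so $\la e_i|T|e_i\ra\ge a_i^2/(a_i+\delta)\ge a_i-\delta$. Hence
\begin{equation}\label{test}
0\le T\le\id,\qquad\tr_AT\le\frac{4M}{\delta}\id,\qquad\tr[T\rho_{AB}]\ge\Pr[J<\log M]-\delta .
\end{equation}

Now let $\rho=\rho_{ABC}$ be any extension, and write $\omega=\rho_{BC}$. Let $\mu=2^{-\lambda}$, where $\lambda$ is feasible in the definition of $R_\ep(A|BC)_\rho$. Then $P=\{\Lambda_{BC}\le\mu\omega^2\}$ and $P^\perp=\id-P$ satisfy $\tr[\omega P^\perp]\le\ep$. Let $Q$ project onto the range of $\omega P$, and put $\Gamma=\rho\,\omega^{-1}Q$, with the inverse taken on the support. Then $\rho P=\Gamma\omega P$. For $v$ in the range of $P$ we have $\la v|\Lambda_{BC}|v\ra\le\mu\|\omega v\|^2$, which means that
\[
\tr_A[\Gamma^\dag\Gamma]=Q\omega^{-1}\Lambda_{BC}\,\omega^{-1}Q\le\mu\id .
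\]
For $T'\in\{T,TP^\perp\}$ we have $T'T'^\dag\le T$. The Cauchy--Schwarz inequality and (\ref{test}) give
\[
\big|\tr[T'\rho P]\big|\le\|\Gamma\omega^{1/2}\|_2\,\|\omega^{1/2}PT'\|_2\le\sqrt{\mu\,\tr[T(\id_A\ot P\omega P)]}\le2\sqrt{\mu M/\delta}.
\]
Since $\rho=P^\perp\rho P^\perp+\rho P+(P^\perp\rho P)^\dag$, it follows that
\[
\Pr[J<\log M]-\delta\le\tr[T\rho]\le\ep+4\sqrt{\mu M/\delta}.
\]
With $\delta=\eta/3$ and $\mu M=\eta^3/108$, this gives $\log M\le J_{\ep+\eta}$. Taking the supremum over $\lambda$ and over extensions proves the upper bound.
\end{proof}

\begin{corollary}\label{second}
Let $\rho_{AB}$ be a state with $V=V(A|B)_\rho>0$, and let $\Phi$ be the standard normal distribution function. For fixed $0<\ep<1$,
\[
\bar R_\ep(A^n|B^n)_{\rho^{\ot n}}=nS(A|B)_\rho+\sqrt{nV}\,\Phi^{-1}(\ep)+O(\log n).
\]
If $\ep_n\to0$ and $\ln(1/\ep_n)=o(n)$, then
\[
\bar R_{\ep_n}(A^n|B^n)_{\rho^{\ot n}}=nS(A|B)_\rho-(1+o(1))\sqrt{2nV\ln(1/\ep_n)} .
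\]
\end{corollary}
\begin{proof}
For $\rho^{\ot n}$, the variable $J$ is a sum of $n$ independent copies of a bounded variable. The first expansion follows from Theorem~\ref{coll} with $\eta=n^{-1/2}$ and the Berry--Esseen theorem. The second follows with $\eta=\ep_n/2$ from the moderate deviation principle (see e.g.~\cite{dz98}), because $\log(1/\ep_n)=o\big(\sqrt{n\ln(1/\ep_n)}\big)$.
\end{proof}

For classical $A$, the first expansion agrees to second order with the optimal key length under trace distance~\cite{sgc24,rt26}.

\section{Concluding remarks}
Theorem~\ref{main} reduces the security of a seeded extractor against quantum side information to an inequality about projections with a scalar sum, in which no adversarial state appears. Theorems~\ref{oneshot} and~\ref{rate} show that flat sources nevertheless cannot simulate general ones at comparable entropy. The reduction thus relies on the target of extraction being uniform.

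Several questions remain. We have not determined whether the square root is necessary when the hypothesis of Theorem~\ref{main} is stated in trace distance, and the constants have not been optimized. The proof does not cover two-source extractors, because the spectral projections of a product state are not products in general. The formula for $\sbal$ involves an auxiliary system of unbounded dimension, and we have no closed form for it beyond the cases in Theorem~\ref{rate}. Finally, the coefficient of $\log n$ in Corollary~\ref{second} is left undetermined.

\end{document}
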